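# ON THE SMALL VALUES OF THE MAXIMAL DEVIATION OF THE REGRESSOGRAM

Claude

*Autonomous unpublished manuscript*

The regressogram estimates a regression function by averaging the observations over each of $a$ equal cells. This paper asks how small its maximal deviation can become when $a$ varies. Under conditions (A) and (B) below we find the exact almost sure lower limit along every sequence of cell numbers, and a series test for the lower classes. We also find the asymptotic distribution of the best standardized deviation over every set of cell numbers whose size tends to infinity.

Let $(\xi_i,\eta_i)$, $i\ge1$, be independent copies of a pair $(\xi,\eta)$, where $\eta$ has a density $f$ on $[0,1]$. Write $R(x)$ and $\sigma^2(x)$ for the conditional mean and variance of $\xi$ given $\eta=x$. On each cell $[k/a,(k+1)/a)$, let $R_{n,a}$ be the mean of those $\xi_i$, $i\le n$, whose $\eta_i$ lies in the cell (and $0$ if there are none). Throughout the paper we assume:

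**(A)** $f$, $R$ and $\sigma$ are Lipschitz on $[0,1]$, $f$ and $\sigma$ are positive, and $\sup_xE(|\xi|^r\mid\eta=x)<\infty$ for every $r$.

**(B)** The cell numbers $a$ used with sample size $n$ are non-random and satisfy $n^\alpha\le a\le n^\beta$, where $\frac13<\alpha<\beta<1$ are fixed.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and $q(u)=2(1-\Phi(u))$. Put

$$
M(n,a)=\sup_{0\le x<1}\sqrt{\frac{nf(x)}a}\,\frac{|R_{n,a}(x)-R(x)|}{\sigma(x)},\qquad T(n,a)=a\,q(M(n,a)).\tag{1}
$$

Define $u=u(a,t)$ by $aq(u)=t$. Then $T(n,a)\ge t$ means $M(n,a)\le u(a,t)$, so large values of $T$ are small deviations. As $a\to\infty$, uniformly for $\frac12\le t\le C\log a$,

$$
u^2=2\log a-\log\log a-\log\pi-2\log t+o(1),\qquad
-\frac{\partial u}{\partial t}=\frac1{2a\varphi(u)}\sim\frac1{tu}.\tag{2}
$$

Under somewhat stronger conditions, Major [13] proved that $T(n,a_n)$ is asymptotically standard exponential, and that $M(n,a_n)^2\sim2\log a_n$ almost surely. His Lemma 3 leads to a constant lower bound for $M(n,a_n)^2-2\log a_n+3\log\log a_n$. Whether a bound of this form is attained turns out to depend on how many different partitions the sequence uses. Sequences will start at some $n_0\ge3$, and $a_n$ need not be monotone.

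**THEOREM 1.** *Assume (A) and (B). Let $H_n$ be the number of different pairs among $(a_k,[\log^2k])$, $n_0\le k\le n$. Then with probability 1*

$$
\liminf_{n\to\infty}\Big(M(n,a_n)^2-2\log a_n+\log\log a_n+2\log\log H_n\Big)=-\log\pi .
$$

For example, if $\frac13<\gamma<1$, then almost surely

$$
\liminf_{n\to\infty}\big(M(n,a_n)^2-2\log a_n+3\log\log a_n\big)=
\begin{cases}
-\log\pi&\text{for } a_n=[n^\gamma],\\
\log(4/\pi)&\text{for } a_n=[n^{\gamma/2}]^2,\\
+\infty&\text{for } a_n=2^{[\gamma\log_2n]}.
\end{cases}
$$

The first two sequences are asymptotically equal, yet their constants differ.

Theorem 1 comes from a series test. Given a nondecreasing sequence $t_n\ge1$, say that the index $k$ *covers* $n$ if

$$
a_n=a_k\quad\text{and}\quad 0\le\log^2n-\log^2k\le t_k^{-2}.
$$

Going through the indices in increasing order, call $n$ *fresh* if no earlier fresh index covers it.

**THEOREM 2.** *Assume (A) and (B), and let $t_n$ be nondecreasing with $1\le t_n\le2\log n$. Then*

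$$
P\big(M(n,a_n)\le u(a_n,t_n)\text{ infinitely often}\big)
$$

*is $0$ if $\sum_{n\text{ fresh}}e^{-t_n}<\infty$, and $1$ otherwise.*

The upper bound on $t_n$ loses nothing, since the series converges for $t_n=2\log n$. For $a_n=[n^\gamma]$ the large fresh indices are exactly those at which $a_n$ changes. The test is then the same as if a new sample were drawn for each cell number.

We next fix the sample size and take the best cell number in a set $S_n$ of $m=m_n$ elements. Now the dependence between the partitions can be seen in the limit. Let $G$ be a centred stationary Gaussian process with covariance function

$$
K(s)=P(\chi_3^2>|s|/4).
$$

It exists because the Fourier transform of $K$ is $2\omega^{-1}\operatorname{Im}(1-8i\omega)^{-3/2}>0$. Put

$$
G_a=\sqrt{\frac{2\log m}{\log a}}\;G(\log^2a),\qquad
\Lambda_n=\frac1m\sum_{a\in S_n}\exp\Big(G_a-\tfrac12EG_a^2\Big).
$$

**THEOREM 3.** *Assume (A) and (B), and let $m_n\to\infty$. Let $Y_n(x)$ be the number of $a\in S_n$ with $T(n,a)\ge\log m+x$. For every real $x$ and every integer $j\ge0$,*

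$$
P(Y_n(x)=j)-E\Big[\frac{(e^{-x}\Lambda_n)^j}{j!}\exp(-e^{-x}\Lambda_n)\Big]\to0 .
$$

Let $\zeta$ have distribution function $\exp(-e^{-x})$, and let $Z$ be an independent standard normal variable. For independent standard exponential variables, the maximum minus $\log m$ would tend in distribution to $\zeta$.

**COROLLARY.** *Under the conditions of Theorem 3 the following hold.*

*(a) Let $m^*=\max_j\#\{a\in S_n:[\log^2a]=j\}$. Then $\max_{a\in S_n}T(n,a)-\log m$ tends to $\zeta$ in distribution if and only if*

$$
\frac{\log m}{\log n}\cdot\frac{m^*}m\to0 .
$$

*(b) Let $S_n=\{b_n,\dots,b_n+m-1\}$, where $m=o(b_n/\log b_n)$ and $\log m/\log b_n\to\theta$. Then, in distribution,*

$$
\sqrt{2\log b_n}\,\log m\,\Big(u(b_n,\log m)-\min_{a\in S_n}M(n,a)\Big)\to\zeta+\sqrt{2\theta}\,Z-\theta .
$$

Thus the law of the independent case holds for every set of size $n^{o(1)}$, and again for the set of all $a$ allowed by (B). It fails for blocks of $b_n^\theta$ consecutive integers, $0<\theta<1$. The reason is that at most a fraction $O(1/\log n)$ of the cells of two different partitions nearly coincide, while the events in question forbid about $\log m$ expected exceedances. The product of these numbers is bounded, but it need not tend to zero.

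The later work known to me concerns different questions:

- confidence bands for a single partition [3], [15];
- first order almost sure rates for kernel estimators, uniformly in the bandwidth [5], [18];
- the *largest* deviation over many bandwidths or intervals [2], [10].

The closest relatives of Theorem 2 are the series test for partial maxima of independent variables [11] and Révész's results on moving increments of a Wiener process [16]. I know of no earlier exact lower limit or series test of the present kind for the regressogram, nor of a limit law for its minimum over cell numbers.

Several ideas in the proofs are borrowed. The limit in Lemma 2 is that of Hüsler and Reiss [7]. The count in Lemma 3 is of the kind used in metric Diophantine approximation [4]. The use of linear statistics in the proof of Theorem 3 is modelled on small subgraph conditioning [8].

We shall use the following known results.

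**(I)** (Rosenthal [17].) For independent centred $X_i$ and $r\ge2$,
$$E\Big|\sum X_i\Big|^r\le C_r\Big[\Big(\sum EX_i^2\Big)^{r/2}+\sum E|X_i|^r\Big].$$

**(II)** (The mean central limit theorem, see [6].) If moreover $v=\sum EX_i^2>0$, the $L^1$ distance between the distribution functions of $\sum X_i$ and $\sqrt vZ$ is at most $\sum E|X_i|^3/v$.

**(III)** Let events $D_v$ be indexed by the vertices of a finite graph, such that two disjoint families with no edge between them are independent. Suppose that $P(D_v)+\sum_{v'\sim v}P(D_{v'})\le\delta\le\frac14$ for all $v$. Then

$$
\prod_v\big(1-(1+4\delta)P(D_v)\big)\le P(\text{no }D_v\text{ occurs})\le\exp\Big(-\sum_vP(D_v)+e^{2\delta}\sum_{v\sim v'}P(D_vD_{v'})\Big).
$$

The lower bound is the Lovász local lemma [1, Lemma 5.1.1] with $x_v=(1+4\delta)P(D_v)$. The upper bound is Janson's version of Suen's inequality [9].

**(IV)** (Hypercontractivity [14].) If $X,Y$ are jointly Gaussian standard normal vectors with cross-covariance $\rho I$, $0\le\rho\le1$, then
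$$P(X\in A,Y\in A')\le[P(X\in A)P(Y\in A')]^{1/(1+\rho)}.$$

**(V)** (Kochen and Stone [12].) If $\sum P(A_n)=\infty$, then
$$P(A_n\text{ infinitely often})\ge\limsup_N\Big(\sum_{n\le N}P(A_n)\Big)^2\Big/\sum_{k,n\le N}P(A_kA_n).$$

Four lemmas precede the proofs of the theorems. Sample sizes are always taken large enough, and $C,c$ are positive constants that may change from line to line.

**LEMMA 1.** *On an enlarged probability space there is a Gaussian white noise $W$ on $(0,\infty)\times[0,1)$ with the following property. For a cell $I$ of length $1/a$ put $X(n,I)=\sqrt{a/n}\,W((0,n]\times I)$, and let $M^*(n,a)=\max_I|X(n,I)|$. For some $\kappa>0$, almost surely for all large $n$ and all $a$ satisfying (B),*

$$
|M(n,a)-M^*(n,a)|\le n^{-\kappa}.
$$

PROOF OF LEMMA 1. Put

$$
\varepsilon_i=\frac{\xi_i-R(\eta_i)}{\sigma(\eta_i)\sqrt{f(\eta_i)}},\qquad V(U)=\sum_{(i,\eta_i)\in U}\varepsilon_i .
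$$

Let $U$ be a finite union of rectangles $(k,l]\times I$ with integer $k,l$, and let $|U|$ be its area. By (I),

$$
\|V(U)\|_r\le C_r(1+|U|)^{1/2}.\tag{3}
$$

Let $\delta=(1-\beta)/3$. For $j\ge0$ cut $(2^j,2^{j+1}]\times[0,1)$ into boxes $Q$ with sides $2^{j-[\delta j]}$ and $2^{-[(1-2\delta)j]}$. Then $2^{\delta j}\le|Q|\le4\cdot2^{\delta j}$.

Write $E'$ for expectation given all the $\eta_i$. Under this conditioning the $V(Q)$ are independent and centred, with variances $v_Q=\sum_{(i,\eta_i)\in Q}1/f(\eta_i)$. By (I), $\|v_Q-|Q|\|_r\le C_r|Q|^{1/2}$.

Let $Z_Q$ be the standard normal variable obtained from $V(Q)$ by the conditional quantile transformation, with independent randomization at atoms. The $Z_Q$ are independent, so we can choose $W$ with $W(Q)=|Q|^{1/2}Z_Q$. The differences $D_Q=V(Q)-W(Q)$ are conditionally independent and centred.

The quantile coupling attains the $L^1$ distance in (II). Hence

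$$
E'|D_Q|\le C+\big|\sqrt{v_Q}-\sqrt{|Q|}\big|,
$$

and every moment of the right side is bounded. Also $\|D_Q\|_r\le C_r|Q|^{1/2}$. The inequality $E'D_Q^2\le(E'|D_Q|\cdot E'|D_Q|^3)^{1/2}$ now gives $\|E'D_Q^2\|_r\le C_r|Q|^{3/4}$.

Let $U=(0,n]\times I$, where $I$ is a cell, so that $|U|=n/a\ge n^{3\delta}$. Applying (I) conditionally, we get for $r\ge4$

$$
\Big\|\sum_{Q\subset U}D_Q\Big\|_r\le C_r\Big(\sum_{Q\subset U}|Q|^{3/4}\Big)^{1/2}+C_r\Big(\sum_{Q\subset U}|Q|^2\Big)^{1/4}\le C_rn^{-\delta/8}|U|^{1/2}.
$$

Here we used that $|Q|\le4n^\delta$ and that the boxes of level $j$ in $U$ have total area at most $2^j/a$. The rest of $U$ has area at most $C(n^{2\delta}+n^{1-\delta}/a)\le Cn^{-\delta}|U|$. So by (3),

$$
\|V(U)-W(U)\|_r\le C_rn^{-\delta/8}|U|^{1/2}.\tag{4}
$$

Let $x_I$ be the left end of $I$, and let $\nu$ be the number of points $(i,\eta_i)$ in $U$. By (I) and the Lipschitz conditions,

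$$
\Big\|\frac\nu{f(x_I)|U|}-1\Big\|_r\le C_r\Big(\frac1a+|U|^{-1/2}\Big),\qquad
\Big\|\sum_{(i,\eta_i)\in U}\frac{\xi_i-R(\eta_i)}{\sigma(x_I)\sqrt{f(x_I)}}-V(U)\Big\|_r\le\frac{C_r|U|^{1/2}}a .\tag{5}
$$

At most $n^2$ cells belong to each $n$. Fix a small $\epsilon>0$ and take $r$ large. By the Markov inequality and the Borel–Cantelli lemma, the variables in (3), (4) and (5) eventually obey their bounds, multiplied by $n^\epsilon$, in all these cells. Finally, for $x\in I$,

$$
R_{n,a}(x)-R(x)=\nu^{-1}\sum_{(i,\eta_i)\in U}(\xi_i-R(\eta_i))+O(1/a),
$$

and $|U|^{1/2}/a\le n^{(1-3\alpha)/2}$. Substitution in (1) proves the lemma.

Lemma 1 and (2) have the following consequence. For fixed $0<\epsilon\le\frac12$, almost surely for all large $n$, all $a$ satisfying (B) and all $1\le t\le2\log n$,

$$
M^*(n,a)\le u(a,t+\epsilon)\ \Longrightarrow\ M(n,a)\le u(a,t)\ \Longrightarrow\ M^*(n,a)\le u(a,t-\epsilon).\tag{6}
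$$

**LEMMA 2.** *Let $(X,Y)$ be a Gaussian pair of standard normal variables with correlation $\rho=1-2y/u^2\in[0,1]$. Put $\psi_u(y)=P(|X|>u,|Y|>u)/q(u)$. Then $\psi_u(y)\le2e^{-y/2}$. As $u\to\infty$,*

$$
1-\psi_u(y)\sim P(Z^2\le y)
$$

*uniformly for bounded $y>0$. For large $u$ and all $y$ we have $1-\psi_u(y)\ge c\min(1,\sqrt y)$.*

PROOF OF LEMMA 2. The event implies that $|X+Y|$ or $|X-Y|$ exceeds $2u$. Its probability is therefore at most $2q(u\sqrt{2/(1+\rho)})$. Since $q(u)e^{u^2/2}$ decreases, the first bound follows.

By Plackett's identity, the derivative of a normal quadrant probability with respect to $\rho$ is the density at the corner. Hence

$$
-\psi_u'(y)=\frac2{u^2q(u)}\cdot\frac{e^{-u^2/(1+\rho)}-e^{-u^2/(1-\rho)}}{\pi\sqrt{1-\rho^2}}\ge0 .
$$

Uniformly for bounded $y>0$ this is asymptotic to $e^{-y/2}/\sqrt{2\pi y}$, the density of $Z^2$. Integration from $\psi_u(0)=1$ gives the second statement, and monotonicity gives the third.

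By a *trial* we mean $\tau=(n,a,t)$, where $n,a$ satisfy (B) and $\frac12\le t\le3\log n$. For each of its cells $I$ put $B_I^\tau=\{|X(n,I)|>u(a,t)\}$, an event of probability $t/a$. Let $N_\tau$ be the number of these events that occur. Then

$$
P(N_\tau=0)=(1-t/a)^a\sim e^{-t}.
$$

For two or three trials put

$$
\Delta(\tau,\tau')=\sum_{I\cap J\ne\emptyset}P(B_I^\tau B_J^{\tau'}),\qquad
\Delta(\tau,\tau',\tau'')=\sum_{I\cap J\cap J'\ne\emptyset}P(B_I^\tau B_J^{\tau'}B_{J'}^{\tau''}).
$$

**LEMMA 3.** *(i) If two trials with levels $t,t'$ have different cell numbers and sample sizes in $[n,n^2]$, then $\Delta(\tau,\tau')\le C(t+t')/\log n$.*

*In (ii) and (iii) the trials have the same $n$ and $t$. They are denoted by their cell numbers, which are distinct.*

*(ii) Uniformly over all $a,b$ such that $b/a$ is not a ratio of two integers at most $2\log^2n$,*

$$
\Delta(a,b)=\frac{2t}{\sqrt{\log a\log b}}\,K(\log^2b-\log^2a)+o(1).
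$$

*(iii) We have $\Delta(a,b,b')\le C$. For each $\epsilon>0$ there is a $C_\epsilon$ such that, for large $n$ and any $a,b$, at most $C_\epsilon$ values of $b'$ satisfy $\Delta(a,b,b')>\epsilon$.*

PROOF OF LEMMA 3. Let the cell numbers be $a<b$. Put $u=u(a,t)$, $u'=u(b,t')$ and $L=\log a$. The variables $X,Y$ belonging to cells $I,J$ of the two trials have correlation $0\le\rho\le\sqrt{ab}\,|I\cap J|$. Equality holds on the right if the sample sizes agree.

First let $b>2a$. Then $\rho u'\le\sqrt{a/b}\,u'\le0.75u$, by (2) and because $(\log b)/b$ decreases. Write $X=\rho Y+\sqrt{1-\rho^2}Z$. If $|X|>u$ and $|Y|\le1.2u'$, then $|Z|>0.1u$. So

$$
P(|X|>u,|Y|>u')\le q(1.2u')+q(u')q(0.1u)\le Cn^{-c}t'/b .
$$

Fewer than $2b$ pairs of cells meet, so $\Delta\le Ct'n^{-c}$. This proves (i) and (ii) in this case.

Now let $b\le2a$. Put

$$
d=b-a,\qquad g=\gcd(a,b),\qquad s=dL/a,\qquad\lambda=gL/a\le s .
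$$

The cells $I=[k/a,(k+1)/a)$ and $J=[l/b,(l+1)/b)$ meet exactly when $z=la-kb$ lies in $(-a,b)$. Each multiple $z$ of $g$ in this interval comes from exactly $g$ pairs, since $kb\equiv-z\pmod a$ has $g$ solutions.

Let $e_z$ be the distance from $z$ to $[0,d]$, and put $h_z=(d/2+e_z)/a$. Then $|I\cap J|=(1-e_z/a)/b$. Consequently $\rho_z=\sqrt{ab}\,|I\cap J|$ satisfies

$$
1-\rho_z\ge h_z/2,\qquad1-\rho_z=h_z+O(h_z^2).\tag{7}
$$

For any function $F\ge0$,

$$
\lambda\sum_{z\in g\mathbb Z}F(Lh_z)=(s+\lambda)F(s/2)+2\lambda\sum_{i\ge1}F(s/2+i\lambda).\tag{8}
$$

Lemma 2, applied at the level $\min(u,u')\ge\sqrt L$, bounds the term of $\Delta$ belonging to $(I,J)$ by $2a^{-1}(t+t')e^{-Lh_z/8}$. For $F(y)=e^{-y/16}$ the right side of (8) is at most $(2s+32)e^{-s/32}\le C$. Hence, for every $y\ge0$,

$$
\text{the pairs with }Lh_z\ge y\text{ contribute at most }C\,\frac{t+t'}L\,e^{-y/16}\text{ to }\Delta.\tag{9}
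$$

Taking $y=0$ proves (i).

Since $Lh_z\ge s/2$ and $\log^2b-\log^2a\ge s$, both main terms in (ii) are uniformly small for large $s$. We may therefore suppose that $s$ is bounded. Then $b/a\to1$ and $\log^2b-\log^2a=2s+o(1)$. The condition in (ii) gives $a/g>\log^2n$, so $\lambda\to0$.

By (7) and Lemma 2, applied at both levels $u$ and $u'$, each term with bounded $Lh_z$ equals $(t/a)(P(Z^2>Lh_z)+o(1))$. Now (8) is a Riemann sum, and (9) controls its tail. We obtain

$$
\frac Lt\Delta(a,b)=sP(Z^2>s/2)+2\int_{s/2}^\infty P(Z^2>y)\,dy+o(1)=2E(Z^2;Z^2>s/2)+o(1).
$$

Since $E(Z^2;Z^2>s/2)=P(\chi_3^2>s/2)=K(2s)$, this is (ii).

For (iii), order the numbers as $a<b<b'$, with cells $I,J,J'$. A cell $J'$ meets at most two cells of either coarser partition. Thus $\Delta(a,b,b')\le2\Delta(a,b')$. This is bounded, and it is $o(1)$ if $b'>2a$.

Let $b'\le2a$ and fix $y>0$. By (9), the triples in which $(I,J')$ or $(J,J')$ has $h_z\ge y/L$ contribute at most $Ce^{-y/16}$. In each remaining triple both $I$ and $J$ contain at least three quarters of $J'$, so $|I\cap J\cap J'|\ge1/(2b')$.

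In the notation used above for a pair, a point $x=(k+v)/a$ of $I$ satisfies

$$
|(b-a)x-(l-k)|=|vd-z|/a\le2h_z .
$$

Apply this to $(I,J')$ and $(J,J')$. The disjoint sets $I\cap J\cap J'$ of the remaining triples all lie in

$$
\{x\in[0,1):\ \|(b'-a)x\|\le\delta,\ \|(b'-b)x\|\le\delta\},\qquad\delta=2y/L,
$$

where $\|\cdot\|$ is the distance to the nearest integer.

Write $(b'-b)/(b'-a)=\ell'/\ell$ in lowest terms. The measure of this set is unchanged if the two multipliers are replaced by $\ell$ and $\ell'$. Then put $x=(j+v)/\ell$, with $|v|\le\delta$ and $j$ taken modulo $\ell$. For fixed $v$ the $\ell$ points $\ell'x$ are equally spaced modulo 1. So the measure is at most $2\delta(2\delta+1/\ell)$.

Each triple has probability at most $t/b'$. Therefore

$$
\Delta(a,b,b')\le C\big(e^{-y/16}+y^2/L+y/\ell\big).
$$

For suitable $y$ and large $n$, this is at most $\epsilon$ unless $\ell\le\ell_0(\epsilon)$. Given any two of the three cell numbers, at most $3\ell_0^2$ values of the third have $\ell\le\ell_0$. This proves (iii).

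**LEMMA 4.** *Let $\tau_1,\dots,\tau_m$ be trials with sample sizes in $[n,n^2]$. Let $0\le w_i\le1$, with $\sum w_i$ bounded by a fixed constant. Then, uniformly as $n\to\infty$ and with $0^0=1$,*

$$
\log E\prod_i(1-w_i)^{N_{\tau_i}}=-\sum_iw_it_i+\sum_{i<j}w_iw_j\Delta(\tau_i,\tau_j)+O\Big(\sum_{i<j<k}w_iw_jw_k\Delta(\tau_i,\tau_j,\tau_k)\Big)+o(1).
$$

PROOF OF LEMMA 4. Mark each cell $I$ of the $i$-th trial independently with probability $w_i$. For $v=(i,I)$, let $C_v$ be the event that the cell is marked and $B_I^{\tau_i}$ occurs. Its probability is $p_v=w_it_i|I|$. The expectation in the lemma is the probability that no $C_v$ occurs.

Order the indices $v$. Let $D_v$ be the event that $C_v$ occurs, but no earlier $C_{v'}$ whose cell meets that of $v$ occurs. Some $C_v$ occurs if and only if some $D_v$ does.

All cells have length at most $h=n^{-\alpha}$. Join two indices if their cells are at distance at most $2h$. This graph satisfies the conditions of (III) with $\delta=O(h\log n)$, and

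$$
\sum_{v\sim v'}p_vp_{v'}=O(h\log^2n)=o(1).\tag{10}
$$

If two cells meet, then $D_vD_{v'}=\emptyset$. Otherwise $P(D_vD_{v'})\le p_vp_{v'}$. So (III) shows that the logarithm in the lemma equals $-\sum P(D_v)+o(1)$.

By the Bonferroni inequalities,

$$
0\le\sum_vP(D_v)-\sum_iw_it_i+\sum_{i<j}w_iw_j\Delta(\tau_i,\tau_j)\le\sum P(C_vC_{v'}C_{v''}).
$$

The last sum runs over $v''<v'<v$ such that the cell of $v=(i,I)$ meets the other two.

If the cells of $v'$ and $v''$ are disjoint, the term is at most $w_ip_{v'}p_{v''}$. In that case $v'\sim v''$, and at most one cell of each trial meets both. By (10) these terms sum to $o(1)$.

In the other terms the three intervals meet pairwise. They then have a common point and belong to different trials, so these terms give the stated triple sum. The lemma is proved.

In particular, for two trials with sample sizes in $[n,n^2]$,

$$
P(N_\tau=N_{\tau'}=0)=\exp\big(-t-t'+\Delta(\tau,\tau')+o(1)\big).\tag{11}
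$$

PROOF OF THEOREM 1. We apply Theorem 2, which is proved independently below, with $t_n=\max(1,\theta\log H_n)$ and $1\le\theta\le2$. Divide the indices into classes according to $(a_n,[\log^2n])$, and number the classes in order of first appearance.

A class contains at most $1+x^2$ fresh indices with $t_n\le x$. In the $h$-th class $t_n\ge\theta\log h$. So its contribution to the series is at most

$$
\sum_{i\ge0}\big(1+(\theta\log h+i+1)^2\big)h^{-\theta}e^{-i}\le Ch^{-\theta}(1+\log h)^2 .
$$

Thus the series converges for $\theta>1$.

Let $\theta=1$ and $h\ge3$. The first index of the $h$-th class is covered by a fresh index $k$, possibly itself, and $e^{-t_k}\ge1/h$. A fresh index covers indices of at most two classes, so the series diverges. The theorem follows from (2) on letting $\theta\downarrow1$.

PROOF OF THEOREM 2. Put $A_n^\pm=\{M^*(n,a_n)\le u(a_n,t_n\pm\frac12)\}$.

Suppose that the series converges. For a fresh $k$ put $a=a_k$, $t=t_k-\frac12$, $u=u(a,t)$ and $h=1/(t_k^2\log k)$. If $k$ covers $n$, then $n/k\le1+h$ and $t_n\ge t_k$.

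The processes $W_I(s)=\sqrt{a/k}\,W((0,ks]\times I)$ are independent Wiener processes. If $A_n^-$ occurs for some $n$ covered by $k$, then for every cell $I$

$$
|W_I(1)|\le u+V_I,\qquad V_I=uh+\max_{1\le s\le1+h}|W_I(s)-W_I(1)| .
$$

Here $V_I$ is independent of $W_I(1)$, and $EV_I\le uh+2\sqrt h$. By (2), the probability that all $a$ inequalities hold is at most

$$
\big(1-q(u)+2\varphi(u)EV_I\big)^a\le\exp\big(-t+Ctu(uh+2\sqrt h)\big)\le Ce^{-t_k}.
$$

Every index is covered by a fresh one, and each $k$ covers finitely many indices. The Borel–Cantelli lemma and (6) give probability $0$.

Suppose that the series diverges. We now consider only large fresh indices, and write $A_n=A_n^+$ and $p_n=P(A_n)\sim e^{-t_n-1/2}$. We claim that, for every $k$,

$$
\sum_{n>k}\big(P(A_kA_n)-Cp_kp_n\big)_+\le Cp_k.\tag{12}
$$

Let $n>k^2$. Evaluate the noise up to time $k$ and up to time $n$ on the common refinement of the two partitions, and normalize. This gives two standard normal vectors with cross-covariance $\rho I$, where $\rho=\sqrt{k/n}\le n^{-1/4}$. Since $p_kp_n\ge cn^{-4}$, (IV) gives $P(A_kA_n)\le Cp_kp_n$.

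If $n\le k^2$ and $a_n\ne a_k$, the same bound follows from (11) and Lemma 3(i).

It remains to treat $n\le k^2$ with $a_n=a_k=a$. Put $t'=t_n+\frac12$, $u'=u(a,t')$ and $y=u'^2(1-\sqrt{k/n})/2$. As $u'$ is the lower of the two levels, $\Delta\le t'\psi_{u'}(y)$. By (11),

$$
P(A_kA_n)\le Cp_k\exp\big(-t'(1-\psi_{u'}(y))\big).\tag{13}
$$

If $y\ge t'$, then $t'\psi_{u'}(y)\le C$ by Lemma 2, and (13) is at most $Cp_kp_n$.

Let $y<t'$, and let $n$ be the $j$-th fresh index after $k$ with cell number $a$. Since $y\ge c\log n\cdot\min(1,\log(n/k))$, the definition of freshness gives

$$
j\le t'^2(\log^2n-\log^2k)\le Ct'^2\max(y,y^2).
$$

If $y\le1$, this yields $t'\sqrt y\ge c\sqrt j$. If $1<y<t'$, it yields $t'\ge cj^{1/4}$. In both cases Lemma 2 bounds (13) by $Cp_k\exp(-cj^{1/4})$. Summation over $j$ proves (12).

By (12) and (V), infinitely many $A_n$ occur with positive probability. By (6), the event in the theorem has positive probability. This event is invariant under finite permutations of the observations, so its probability is $1$ by the Hewitt–Savage law.

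PROOF OF THEOREM 3. Put $t=\log m+x$. Consider the trials $(n,a,t)$, $a\in S_n$, with counts $N_a$, and let $Y=\#\{a:N_a=0\}$. Then $EY\to e^{-x}$ for every $x$. Comparing the levels $x\pm\epsilon$ by means of (6), we get $P(Y\ne Y_n(x))\to0$. So it suffices to study $Y$.

Lognormal laws are not determined by their moments. We shall therefore compute the factorial moments of $Y$ together with a truncating factor.

Put $\Gamma_{ab}=EG_aG_b$. These numbers are bounded. We have

$$
\max_a\frac1m\sum_{b\ne a}|\Delta(a,b)-\Gamma_{ab}|\to0,\qquad
\max_{a\ne b}\frac1m\sum_{b'\ne a,b}\Delta(a,b,b')\to0,\tag{14}
$$

where all indices run over $S_n$. The second relation follows from Lemma 3(iii). If $m\le\log^5n$, the first holds because $\Delta(a,b)$ and $\Gamma_{ab}$ are both $O(\log m/\log n)$. Otherwise it follows from Lemma 3(i) and (ii), since for each $a$ only $O(\log^4n)$ values of $b$ are excluded in (ii).

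Fix $r\ge0$. For an $r$-element set $F\subset S_n$ put

$$
A_F=\{N_a=0\text{ for all }a\in F\},\qquad e_F=\prod_{a\in F}e^{G_a-\Gamma_{aa}/2},
$$

$$
\omega(F)=\sum_{\{a,b\}\subset F}|\Delta(a,b)-\Gamma_{ab}|+\sum_{\{a,b,b'\}\subset F}\Delta(a,b,b').
$$

The numbers $\omega(F)$ are bounded, and by (14) their average tends to $0$.

Let $0\le\theta_a\le C/m$. Apply Lemma 4 with $w_a=1$ on $F$, and $w_a=1-e^{-\theta_a}=\theta_a+O(m^{-2})$ elsewhere. By (14) and $t/m\to0$,

$$
\begin{aligned}
\log\Big(e^{rt}E\big[1_{A_F}e^{\sum\theta_a(t-N_a)}\big]\Big)
&=\sum_{\{a,b\}\subset F}\Gamma_{ab}+\sum_{a\in F}\sum_b\theta_b\Gamma_{ab}+\frac12\sum_{a,b}\theta_a\theta_b\Gamma_{ab}+O(\omega(F))+o(1)\\
&=\log E\big[e_Fe^{\sum\theta_aG_a}\big]+O(\omega(F))+o(1).
\end{aligned}\tag{15}
$$

Fix $0<\epsilon<1$ and divide $S_n$ into groups according to the value of $[\epsilon^{-1}\log^2a]$. Let $S^1,\dots,S^k$ be the groups with at least $\epsilon^2m$ elements, so that $k\le\epsilon^{-2}$. Let $S^0$ be the union of the other groups. Let $\bar N$ and $\bar G$ be the vectors formed by the averages of $t-N_a$ and of $G_a$ over $S^1,\dots,S^k$. For $z\in\mathbb R^k$ put

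$$
L_n(z)=\frac{|S^0|}m+\frac1m\sum_{i=1}^k\sum_{a\in S^i}e^{z_i-\Gamma_{aa}/2}.
$$

We claim that

$$
\lim_{\epsilon\to0}\limsup_{n\to\infty}E|\Lambda_n-L_n(\bar G)|=0.\tag{16}
$$

For $a\in S^i$, $i\ge1$, the norm $\|G_a-\bar G_i\|_2$ tends to $0$ uniformly with $\epsilon$, because $K$ is continuous. As all variances are bounded, so does $E|e^{G_a}-e^{\bar G_i}|$. The part of $\Lambda_n$ coming from $S^0$ has mean $|S^0|/m$ and variance

$$
m^{-2}\sum_{a,b\in S^0}(e^{\Gamma_{ab}}-1)\le C\epsilon^2\sum_{i\ge0}K(i\epsilon)\le C\epsilon .
$$

This proves (16).

Let $\chi$ equal $1$ on $[0,D]$ and $0$ on $[D+1,\infty)$, and be linear in between. The functions $\Psi_n=\chi\circ L_n$ are bounded by $1$ and equicontinuous on compact sets. Writing $(Y)_r=Y(Y-1)\cdots(Y-r+1)$, we show that

$$
E[(Y)_r\Psi_n(\bar N)]-E[(e^{-x}\Lambda_n)^r\Psi_n(\bar G)]\to0.\tag{17}
$$

Take any sets $F=F_n$ with $\omega(F_n)\to0$, and consider the measures

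$$
\mu_n=e^{rt}P(A_F,\ \bar N\in\cdot\,),\qquad\nu_n=E(e_F;\ \bar G\in\cdot\,).
$$

Each $\nu_n$ is a multiple of a Gaussian law, with mass between $1$ and $C$ and with bounded mean and covariance. Passing to a subsequence, we may suppose that $k$ is constant and that these parameters converge. Let $\nu$ be the limit measure.

By (15), the moment generating functions of $\mu_n$ converge to that of $\nu$ on $[0,\infty)^k$. After the measures are multiplied by $e^{z_1+\dots+z_k}$, the convergence holds near the origin, and the continuity theorem applies. Hence $\mu_n\to\nu$ vaguely. The total masses also converge, so the convergence is weak. It follows that $\int\Psi_n\,d(\mu_n-\nu_n)\to0$.

For arbitrary $F$ the masses are bounded, by (15). So the average of $\int\Psi_n\,d(\mu_n-\nu_n)$ over all $F$ tends to $0$. This gives (17), because

$$
(Y)_r=r!\sum_F1_{A_F},\qquad e^{-rt}=m^{-r}e^{-rx},\qquad E\Big|\Lambda_n^r-r!\,m^{-r}\sum_Fe_F\Big|=O(1/m).
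$$

For $J>j$ the Bonferroni inequalities give

$$
\Big|1_{\{Y=j\}}-\sum_{r=j}^{J-1}\frac{(-1)^{r-j}(Y)_r}{j!\,(r-j)!}\Big|\le\frac{(Y)_J}{j!\,(J-j)!}.
$$

By Taylor's formula, the same inequality holds for $\pi_j(\lambda)=\lambda^je^{-\lambda}/j!$, with $\lambda^r$ in place of $(Y)_r$. Take $\lambda=e^{-x}\Lambda_n$, multiply the two inequalities by $\Psi_n(\bar N)$ and $\Psi_n(\bar G)$ respectively, and use (17), including the case $r=0$. We obtain

$$
\limsup_n\big|P(Y=j)-E\pi_j(e^{-x}\Lambda_n)\big|\le2\limsup_n\Big(E[1-\Psi_n(\bar G)]+\frac{E[(e^{-x}\Lambda_n)^J\Psi_n(\bar G)]}{j!\,(J-j)!}\Big).
$$

Every moment of $\Lambda_n$ is bounded, and $E\Lambda_n=1$. By (16), as $\epsilon\to0$ we may replace $\Psi_n(\bar G)$ by $\chi(\Lambda_n)$. The left side is therefore at most

$$
\frac2D+\frac{2(e^{-x}(D+1))^J}{j!\,(J-j)!}.
$$

Letting first $J\to\infty$ and then $D\to\infty$ completes the proof.

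PROOF OF THE COROLLARY. (a) Apply Theorem 3 with $j=0$ and the continuity theorem for Laplace transforms. The limit is $\zeta$ exactly when $\Lambda_n\to1$ in probability. Since the moments of $\Lambda_n$ are bounded, this is equivalent to $\operatorname{Var}\Lambda_n\to0$.

Let $m_j$ be the number of $a\in S_n$ with $[\log^2a]=j$. As $K$ is positive, integrable and decreasing in $|s|$,

$$
\operatorname{Var}\Lambda_n=m^{-2}\sum_{a,b}(e^{\Gamma_{ab}}-1)\asymp\frac{\log m}{\log n}\sum_j\frac{m_j^2}{m^2}.
$$

The last sum lies between $(m^*/m)^2$ and $m^*/m$. Since $\log m\le\log n$, statement (a) follows.

(b) Here $\log^2a$ varies by $o(1)$ over $S_n$. Hence $\Lambda_n\to\exp(\sqrt{2\theta}Z-\theta)$ in distribution, and by Theorem 3

$$
\max_{a\in S_n}T(n,a)-\log m\to\zeta+\sqrt{2\theta}Z-\theta
$$

in distribution. Since $a/b_n=1+o(1/\log b_n)$ on $S_n$, the maximum differs from $b_nq(\min_aM(n,a))$ by a term tending to $0$ in probability. The derivative formula in (2) turns this into the stated relation.

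#### LITERATURE

[1] ALON, N. and SPENCER, J. H.: *The Probabilistic Method*, 4th ed., Wiley, Hoboken (2016).

[2] ARMSTRONG, T. B. and KOLESÁR, M.: A simple adjustment for bandwidth snooping, *Rev. Econom. Stud.* **85** (2018) 732–765.

[3] CATTANEO, M. D., FARRELL, M. H. and FENG, Y.: Large sample properties of partitioning-based series estimators, *Ann. Statist.* **48** (2020) 1718–1741.

[4] DUFFIN, R. J. and SCHAEFFER, A. C.: Khintchine's problem in metric Diophantine approximation, *Duke Math. J.* **8** (1941) 243–255.

[5] EINMAHL, U. and MASON, D. M.: Uniform in bandwidth consistency of kernel-type function estimators, *Ann. Statist.* **33** (2005) 1380–1403.

[6] GOLDSTEIN, L.: Bounds on the constant in the mean central limit theorem, *Ann. Probab.* **38** (2010) 1672–1689.

[7] HÜSLER, J. and REISS, R.-D.: Maxima of normal random vectors: between independence and complete dependence, *Statist. Probab. Lett.* **7** (1989) 283–286.

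[8] JANSON, S.: Random regular graphs: asymptotic distributions and contiguity, *Combin. Probab. Comput.* **4** (1995) 369–405.

[9] JANSON, S.: New versions of Suen's correlation inequality, *Random Structures Algorithms* **13** (1998) 467–483.

[10] KABLUCHKO, Z. and MUNK, A.: Exact convergence rate for the maximum of standardized Gaussian increments, *Electron. Commun. Probab.* **13** (2008) 302–310.

[11] KLASS, M. J.: The Robbins–Siegmund series criterion for partial maxima, *Ann. Probab.* **13** (1985) 1369–1370.

[12] KOCHEN, S. and STONE, C.: A note on the Borel–Cantelli lemma, *Illinois J. Math.* **8** (1964) 248–251.

[13] MAJOR, P.: On a non-parametric estimation of the regression function, *Studia Sci. Math. Hungar.* **8** (1973) 347–361.

[14] NELSON, E.: The free Markoff field, *J. Funct. Anal.* **12** (1973) 211–227.

[15] NEUMEYER, N., RABE, J. and TRABS, M.: Asymptotic confidence bands for the histogram regression estimator, arXiv:2508.12391 (2025).

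[16] RÉVÉSZ, P.: On the increments of Wiener and related processes, *Ann. Probab.* **10** (1982) 613–622.

[17] ROSENTHAL, H. P.: On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables, *Israel J. Math.* **8** (1970) 273–303.

[18] VARRON, D. and VAN KEILEGOM, I.: Uniform in bandwidth exact rates for a class of kernel estimators, *Ann. Inst. Statist. Math.* **63** (2011) 1077–1102.
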